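# SLICED INVERSE REGRESSION IN TAME MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Rates for sliced estimators of $E(\mathrm{Cov}(x|y))$ rest on assumptions about the inverse regression curve $E(x|y)$. We derive the necessary regularity from the forward model. Let $y$ be scalar and let the link be definable in an o-minimal structure, as is every finite formula built from arithmetic, exp, log, maxima and case distinctions. For normal covariates and errors we prove three results. First, $H$ slices of equal probability reproduce the curve with mean squared error $O(1/H)$ up to logarithms, uniformly over the parameters of the link. Second, the sliced estimator is root $n$ asymptotically normal for slice sizes from two to nearly $\sqrt n$. Third, polynomial fits on slices chosen from the data estimate the whole curve with average squared error $O_p(n^{-1+\eta})$ for every $\eta>0$. The first two results extend, with other exponents, to heavier tails and Hölder densities. Smoothness cannot replace definability. For uniform covariates and errors, a Denjoy–Carleman class of links permits root $n$ estimation of the matrix if and only if it is quasianalytic. Otherwise no estimator attains any prescribed rate for all links in the class.

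*Key words and phrases:* Dimension reduction, inverse regression curve, o-minimal structure, quasianalytic class, sliced inverse regression, sliced stability.

## 1. Introduction

Consider a scalar response $y$ and a $p$-dimensional covariate $x$ related by

$$y=f(\beta_1^\top x,\ldots,\beta_K^\top x,\varepsilon),\tag{1.1}$$

where the link $f$ is unknown and $\varepsilon$ is independent of $x$. Under a linearity condition on $x$, the sliced inverse regression (SIR) of Li (1991) obtains directions in the span of the $\beta$'s from

$$m(y)=E(x|y),\qquad \Lambda=E(\mathrm{Cov}(x|y))=\mathrm{Cov}(x)-\mathrm{Cov}(m(y)).\tag{1.2}$$

The method treats $m$ as constant on each slice of the range of $y$. Its accuracy as an estimator of $\Lambda$ therefore depends on how much $m$ oscillates.

Hsing and Carroll (1992), for slices of two observations, and Zhu and Ng (1995), for general slices, proved asymptotic normality under conditions on the variation and the tails of $m$. Similar conditions appear in Zhu, Miao and Peng (2006) and Li and Zhu (2007). The high-dimensional theory of Lin, Zhao and Liu (2018) assumes *sliced stability*, a polynomial decay of the variance of $m$ within slices. Huang, Tian and Lin (2023) use a weaker version that carries no rate.

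These assumptions concern a curve that (1.1) specifies only implicitly, as a ratio of integrals over the level sets of the link. They can be checked when an additive error has a suitably smooth density, or in certain monotone models (Neykov, Lin and Liu (2016)). We know of no general answer to the question of which links make them true.

One would expect enough derivatives of $f$ to suffice. We show that infinitely many do not, even under Gevrey bounds. What suffices is that $f$ be *definable in an o-minimal structure*. This finiteness property allows jumps, flat regions and degenerate critical points, and it does not require any noise. Under it, with conditions on the law of $(x,\varepsilon)$, we prove sliced stability and the limit theorem of Zhu and Ng, for a wider range of slice sizes and with no assumption on $m$. For smooth designs with exponential tails, $m$ itself turns out to be estimable at nearly the parametric rate. We also locate the exact boundary within the Denjoy–Carleman scale of smoothness classes.

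The difficulty is that integration does not preserve definability. If every ingredient of the model is globally subanalytic, the integration theorems of Comte, Lion and Rolin (2000) and Cluckers and Miller (2011) imply that $m$ is piecewise monotone. That class excludes the normal density and the exponential and logistic functions. To our knowledge it is open whether parametrized integrals in a general o-minimal structure are piecewise monotone. We avoid that question by approximating the integrals.

## 2. Assumptions and Main Results

Let $(x_i,y_i)$, $i\le n=cH$, be independent copies of $(x,y)$, with $c,H\ge2$. Order the data by $y$, breaking ties at random, and form $H$ consecutive slices of $c$ observations. If $\bar x_i$ is the mean of $x$ over the slice containing observation $i$, the estimator of Zhu and Ng is

$$\Lambda_n=\frac1{H(c-1)}\sum_{i=1}^n(x_i-\bar x_i)(x_i-\bar x_i)^\top.\tag{2.1}$$

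Write $e=x-m(y)$ and $V(y)=\mathrm{Cov}(x|y)$.

A *structure* is a collection of subsets of the spaces $R^j$ that contains the semialgebraic sets and is closed under finite unions, complements, products and projections. It is *o-minimal* if its subsets of $R$ are finite unions of points and intervals. We fix any such structure. Its sets, and the functions whose graphs belong to it, are called *definable*. A *definable family* consists of the functions $h(\lambda,\cdot)$, where $h$ is jointly definable. The finite-dimensional parameter $\lambda$ need not be bounded.

There is an o-minimal structure containing exp, log, the normal distribution function $\Phi$, and the restrictions of analytic functions to compact boxes (van den Dries, Macintyre and Marker (1994), Speissegger (1999)). It is closed under arithmetic, composition, inversion, maxima and case distinctions. For example, the feed-forward networks of a fixed architecture with ReLU or logistic activations form a definable family.

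Let $Q=(0,1)^d$, $B\ge1$, $0<s\le1$ and $0<b\le\infty$. We call the model *tame* if there are a random point $z\in Q$ and a random label $k\in\{1,2,\ldots\}$ satisfying the following conditions.

(i) $x=\xi_k(z)$ and $y=f_k(z)$, and the density of $z$ given $k$ is $\rho_kw_k$. The triples $(\xi_k,f_k,\rho_k)$ belong to one definable family.

(ii) $\int\rho_k^{1+1/B}\le B$, $\ 1/B\le w_k\le B$, and $|w_k(z)-w_k(z')|\le B\|z-z'\|^s$.

(iii) $P(k>L)\le B\exp(-L^{1/B})$ for all $L\ge1$.

(iv) $E\|x\|^{4+b}\le B$. For $b=\infty$ this is to mean $E\exp(\|x\|/B)\le B$.

In most examples $k\equiv1$. If $(x,\varepsilon)$ is normal and the link in (1.1) is definable, we generate $(x,\varepsilon)$ from a uniform $z$ through $\Phi^{-1}$, and take $\rho=w=1$, $s=1$, $b=\infty$. Any bounded definable density of $(x,\varepsilon)$ with $4+b$ moments is also allowed, after a semialgebraic change of variables from $R^d$ to $Q$. Categorical variables correspond to step functions. The factor $w_k$ need not be definable.

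The label admits further models. Suppose that $(x,\varepsilon)$ has exponential tails and a positive density whose logarithm has a polynomially bounded gradient. Let $k$ index a tiling of $R^d$ by cubes whose sides shrink polynomially with the distance from the origin. Then (ii)–(iv) hold with $\rho_k=1$, $s=1$ and $b=\infty$. Only the restrictions of the link to these cubes need to lie in one definable family, so terms such as $\sin(\beta^\top x)$ are permitted.

Put $a=d-1$ if $k\equiv1$, and $a=d-1+2B$ otherwise. Define

$$\gamma=\min(2s,1)\,\frac{2+b}{4+b},\qquad \Delta_H=H^{-\gamma}(\log H)^{2a+2},\tag{2.2}$$

where the ratio is 1 if $b=\infty$. For a function $g$ on the line let

$$\|g\|_s=\sup_t\|g(t)\|+\sup_{t_0<\cdots<t_N}\Big(\sum_{i=1}^N\|g(t_i)-g(t_{i-1})\|^{1/s}\Big)^s,$$

the second supremum being over all $N$. For $s=1$ the second term is the total variation. In Theorems 1 and 2, $C$ depends only on the definable family and on $B$, $s$ and $b$.

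**Theorem 1.** *Assume* (i)–(iv). *For every $R\ge1$ and $0<\delta\le1/2$ there is a function $g$ such that*

$$\|g\|_s\le CR\log^a(1/\delta),\qquad E\|m(y)-g(y)\|^2\le R^2\delta+2E(\|x\|^2;\|x\|>R).\tag{2.3}$$

*If the line is partitioned into $H\ge2$ intervals $I_h$ with $P(y\in I_h)\le A/H$, then*

$$\sum_{h=1}^HP(y\in I_h)\,\mathrm{tr}\,\mathrm{Cov}(m(y)\,|\,y\in I_h)\le CA\Delta_H.\tag{2.4}$$

We do not claim the variation condition of Hsing and Carroll for $m$ itself. The approximation (2.3) takes its place.

Since $m(y)-Ex$ lies in the column space of $\mathrm{Cov}(m(y))$, (2.4) implies that, for slices of probability comparable to $1/H$,

$$\frac1H\sum_h\mathrm{Var}(\beta^\top m(y)|y\in I_h)\le C'H^{-\vartheta}\,\mathrm{Var}(\beta^\top m(y))$$

for all $\beta$ and any fixed $\vartheta<\gamma$. Here $C'$ also depends on $\vartheta$, on the bounds for the slice probabilities, and on the smallest positive eigenvalue of $\mathrm{Cov}(m(y))$. This is the sliced stability of Lin, Zhao and Liu (2018). For normal $(x,\varepsilon)$ it therefore holds for every definable link and every $\vartheta<1$.

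**Theorem 2.** *Assume* (i)–(iv). *Then*

$$E\|\Lambda_n-\Lambda\|\le C(n^{-1/2}+\Delta_H).\tag{2.5}$$

*Suppose also that $\sqrt n\,\Delta_H\to0$ and that $c$ is fixed or tends to infinity. Then $\sqrt n(\Lambda_n-\Lambda)$ converges in law to a centered normal symmetric matrix $W$ such that, for every symmetric $A$,*

$$\mathrm{Var}(\mathrm{tr}\,AW)=\mathrm{Var}(e^\top Ae)+\frac2{c-1}E\,\mathrm{tr}\{AV(y)AV(y)\}.\tag{2.6}$$

*The second term is absent if $c\to\infty$.*

The limits of simple eigenvalues and their eigenvectors follow by differentiation. For a given normal design, (2.5) holds with one constant for all weights of a given network architecture. Formula (2.7) of Zhu and Ng has $(\mathrm{tr}\,AV)^2$ in place of $\mathrm{tr}(AVAV)$. The two agree for $A$ of rank one, which is the case they work out, but not in general.

When $s\ge1/2$ and $b<\infty$, Theorem 2 allows $c=O(n^\alpha)$ for every $\alpha<b/(4+2b)$. The exponent in Theorem 2 of Zhu and Ng is at most $b/(8+2b)$. Ours cannot be increased. Indeed, if $y=x=z^{-1/\kappa}$ with $z$ uniform and $\kappa$ slightly above $4+b$, then $\Lambda=0$, while the last slice contributes a term of order $H^{-1+2/\kappa}$ to $\Lambda_n$. When $b=\infty$, fixed $c$ requires only $s>1/4$, and $s\ge1/2$ allows $c=o(\sqrt n/\log^{2a+2}n)$.

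The curve is much more regular than (2.4) suggests, provided that the slices may adapt to it. Let $(x_{(i)},y_{(i)})$ be the ordered data. Consider all partitions of $\{1,\ldots,n\}$ into any number $H$ of consecutive slices, of any lengths. On each slice let $\theta_i\in R^p$ be a polynomial in $i$ of degree at most $\log n$. Let $(\hat H,\hat\theta)$ minimize

$$\sum_{i=1}^n\|x_{(i)}-\theta_i\|^2+H\log^7n,\tag{2.7}$$

and put $\hat\Lambda=n^{-1}\sum_i(x_{(i)}-\hat\theta_i)(x_{(i)}-\hat\theta_i)^\top$. The minimum can be found by dynamic programming. The procedure uses no knowledge of the link, of $d$, or of the structure.

**Theorem 3.** *Assume* (i)–(iv) *with $b=\infty$. Assume also that the derivatives of $w_k$ of each order are bounded uniformly in $k$. Then, for every $\eta>0$, $\hat H=O_p(n^\eta)$ and*

$$\frac1n\sum_{i=1}^n\|\hat\theta_i-m(y_{(i)})\|^2=O_p(n^{-1+\eta}),\qquad \hat\Lambda=\frac1n\sum_{i=1}^ne_ie_i^\top+O_p(n^{-1+\eta}).\tag{2.8}$$

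Finally we ask how smooth a link must be if smoothness is all that is assumed. Let $1=M_0\le M_1\le\cdots$ be a sequence for which $M_j/j!$ is log-convex. The Denjoy–Carleman class $\mathcal C(M)$ consists of the $C^\infty$ functions that satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}$ for all $\alpha$ on each compact set, with $A$ depending on $f$ and the set. The class is quasianalytic exactly when

$$\sum_{j\ge1}M_{j-1}/M_j=\infty.\tag{2.9}$$

**Theorem 4.** *In* (1.1), *let $x$ be uniform on $[-1,1]^p$ and $\varepsilon$ uniform on $(0,1)$.*

(a) *If* (2.9) *holds, the conclusions of Theorems* 1–3 *hold with $\gamma=1$ for every $f\in\mathcal C(M)$.*

(b) *Suppose that* (2.9) *fails. Let $r_n\to0$, and let $\hat\lambda_n$ be any sequence of estimators. Then there is a link $y=f(x_1,\varepsilon)$, with $|\partial^\alpha f|\le M_{|\alpha|}$ on $R^2$ for all $\alpha$, such that*

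$$\limsup_{n\to\infty}P\{|\hat\lambda_n-\lambda_{\min}(\Lambda)|>r_n\}\ge1/2.\tag{2.10}$$

*Here $x_1$ is the first coordinate of $x$. Part* (b) *also holds for standard normal $x$.*

Analytic links, with $M_j=j!$, fall under (a). Every Gevrey class $M_j=(j!)^{1+\eta}$, $\eta>0$, falls under (b). The link in (b) does not change with $n$, its direction is known, and the linearity condition holds. The obstruction concerns $\Lambda$ and its eigenvalues. It does not contradict the root $n$ results for a direction estimated from a fixed set of slices (Duan and Li (1991)).

## 3. Proofs

We use the following consequences of cell decomposition (van den Dries (1998), Chapters 3 and 7). Each holds uniformly in a definable family, and the objects produced again form definable families.

(D1) Sets and functions described by first-order formulas in definable ones are definable. This covers suprema, inverses and derivatives.

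(D2) For fixed $r$, a definable function of one variable has boundedly many break points, depending definably on the parameters, between which it is $C^r$ and it and its first $r$ derivatives are monotone and of constant sign. Thus a uniformly bounded family has uniformly bounded total variation.

(D3) A definable function on $Q$ is $C^1$ outside a closed definable null set. For any $i$, a definable subset of $Q$ is, up to a null set, a disjoint union of boundedly many connected open definable sets that meet each line parallel to the $i$th axis in an interval. The boundary of a definable subset of the unit square consists of boundedly many points, vertical segments and graphs of continuous monotone functions.

**Proof of Theorem 1.** Let $\varphi$ be a coordinate of $R^{-1}x1\{\|x\|\le R\}$. Given $k$, it is a definable function of $z$, with $R$ as a further parameter, and $|\varphi|\le1$. We shall construct $g$ with $|g|\le1$ and

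$$\|g\|_s\le C\log^a(1/\delta),\qquad E|E(\varphi|y)-g(y)|\le C\delta^{1/(B+1)}.\tag{3.1}$$

This gives (2.3): replace $\delta$ by a small multiple of $\delta^{B+1}$, multiply by $R$, and apply Jensen's inequality to $x1\{\|x\|>R\}$.

The idea is to normalize the integrals over a level set by a definable supremum instead of by the density of $y$. Kurdyka (1998) uses extrema over level sets in a related way to prove a gradient inequality.

*Step 1: coordinates on the level sets.* Keep the labels $k\le L=\lceil\log^B(B/\delta)\rceil$, or take $L=1$ if $k\equiv1$. The other labels have probability at most $\delta$.

For each retained $k$, (D3) divides $Q$, up to a null set, into boundedly many open sets of two kinds. On the first kind $f_k$ is constant. On a set $U$ of the second kind, which we call a chart, $f_k$ is $C^1$ and there is an index $i$ such that

$$\partial_if_k\ne0,\qquad |\partial_jf_k|\le|\partial_if_k|\quad\text{for all }j,\tag{3.2}$$

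and $U$ meets lines parallel to the $i$th axis in intervals. There are $O(L)$ charts in all.

Let $u\in(0,1)^{d-1}$ consist of the coordinates of $z$ other than $z_i$. The map $z\mapsto(t,u)=(f_k(z),u)$ is a diffeomorphism from $U$ onto its image. Let $Z_U$ be its inverse and put

$$D_U(t,u)=P(k)\,\frac{\rho_k}{|\partial_if_k|}(Z_U(t,u)).$$

Off the image, let $D_U=0$ and let $Z_U$ be the center of $Q$. We treat $P(k)$ as another parameter. For $\psi=1$ or $\varphi$, the charts contribute to the measure $E(\psi;y\in dt)$ the density

$$q_\psi(t)=\sum_U\int D_U(t,u)\,(w_k\psi)(Z_U(t,u))\,du.\tag{3.3}$$

*Step 2: a definable normalization.* Fix $U$ and set $D_{d-1}=D_U$. For $l=d-1,\ldots,1$, suppose that a definable function $D_l(t,u_1,\ldots,u_l)$ with values in $[0,\infty]$ is given. By (D2), applied to $D_l/(1+D_l)$, there are definable points

$$0=\alpha_{l,0}\le\cdots\le\alpha_{l,N}=1,$$

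depending on $(t,u_1,\ldots,u_{l-1})$, between which $D_l$ is monotone in $u_l$. Let $v_l$ be the distance from $u_l$ to the nearest of them. With $0\cdot\infty=0$, put

$$D_{l-1}=\sup_{u_l}v_lD_l.$$

By monotonicity, $D_l$ is at least its value at $u_l$ on an adjacent interval of length $v_l$. Hence $D_{l-1}\le\int D_l\,du_l$. Writing $D_U^*(t)$ for $D_0$, we obtain

$$v_1\cdots v_{d-1}D_U(t,u)\le D_U^*(t)\le\int D_U(t,u')\,du'.\tag{3.4}$$

Let $D^*=\max_UD_U^*$. Since $w_k\ge1/B$, we have $D^*\le Bq_1$. In particular $D^*$ is finite almost everywhere.

*Step 3: small distances are rare.* We claim that $G=\{z\in U:v_l\le\delta\}$ has Lebesgue measure $O(\delta)$. Fix all coordinates except $z_i$ and $u_l$, and suppose that the resulting planar section of $G$ contains a disc of radius $2\varrho$.

By (3.2) and the implicit function theorem, the level curve of $f_k$ through the center has slope at most one. It therefore stays in the disc while $u_l$ runs through an interval of length $2\varrho$. Along this curve $(t,u_1,\ldots,u_{l-1})$ is constant, and so are the points $\alpha_{l,j}$. The whole interval lies within $\delta$ of these $N+1$ points, which forces $\varrho\le(N+1)\delta$.

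Thus each point of the section is within $C\delta$ of its boundary. By (D3) the section has area $O(\delta)$, and Fubini's theorem proves the claim.

Let $q_\psi^\delta$ be (3.3) with the integrals restricted to $\min_lv_l>\delta$. The claim, (ii) and Hölder's inequality give

$$\int(q_1-q_1^\delta)\,dt\le C\delta^{1/(B+1)}.\tag{3.5}$$

*Step 4: variation.* We use $v=(v_1,\ldots,v_{d-1})$ as the variable of integration. A branch $\iota$ specifies an index $j_l$ and a sign for each $l$. Given $t$ and $\omega=(U,\iota,v)$, define successively $u_l=\alpha_{l,j_l}\pm v_l$. Call $(t,\omega)$ admissible if, for every $l$, $u_l\in(0,1)$ and $j_l$ is the least index of a break point nearest to $u_l$.

Every $u$ whose distances $v_l$ are positive arises from exactly one admissible pair $(\iota,v)$. The substitution is a succession of translations and reflections, so it preserves Lebesgue measure by Fubini's theorem.

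In the admissible case put $h(t,\omega)=v_1\cdots v_{d-1}D_U(t,u)$ and $Z(t,\omega)=Z_U(t,u)$. Otherwise put $h=0$ and let $Z$ be the center of $Q$. With $0/0=0$, define

$$J(t,\omega)=\min_{U'}\min\{1,\ h(t,\omega)/D^*_{U'}(t)\}.$$

By (3.4), $JD^*=h$ whenever $D^*<\infty$. Let $\nu$ be the product of counting measure in $(U,\iota)$ and $dv/(v_1\cdots v_{d-1})$ on $(\delta,1)^{d-1}$. Then, for almost every $t$,

$$q_\psi^\delta(t)=D^*(t)A_\psi(t),\qquad A_\psi(t)=\int J(t,\omega)\,(w_k\psi)(Z(t,\omega))\,\nu(d\omega).$$

Fix $\omega$. By (D2), $Z$ and $\psi(Z)$ have total variation $O(1)$ in $t$, and then $\|w_k(Z)\|_s=O(1)$ by (ii). The function $J$ is a minimum of $O(L)$ members of one bounded definable family, so its total variation is $O(L)$. The norm $\|\cdot\|_s$ is submultiplicative and is dominated by $\|\cdot\|_1$. Since $\nu$ has mass $O(L\log^{d-1}(1/\delta))$, Minkowski's inequality gives

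$$\|A_\psi\|_s\le CL^2\log^{d-1}(1/\delta)\le C\log^a(1/\delta).$$

*Step 5: the approximation.* Put $g=A_\varphi/\max(A_1,1/B)$. This is a Lipschitz function of $(A_\varphi,A_1)$ on the cone $|A_\varphi|\le A_1$. Hence $|g|\le1$, and the first bound in (3.1) holds.

The function $\tilde q=\max(q_1^\delta,D^*/B)$ satisfies $q_1^\delta\le\tilde q\le q_1$ and $g\tilde q=q_\varphi^\delta$ almost everywhere. Therefore

$$|q_\varphi-gq_1|\le|q_\varphi-q_\varphi^\delta|+(q_1-\tilde q)\le2(q_1-q_1^\delta).\tag{3.6}$$

The sets of the first kind produce $O(L)$ values of $y$. At each such value, redefine $g$ as the conditional mean of $\varphi$ over the corresponding sets, if they have positive probability. This adds $O(L)$ to $\|g\|_s$.

Now $E|E(\varphi|y)-g(y)|$ is the total variation norm of the measure $E(\varphi-g(y);y\in\cdot)$. The sets of the first kind contribute nothing to this measure, and the discarded labels contribute at most $2\delta$. The contribution of the charts is bounded by (3.5) and (3.6). This proves (3.1).

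For (2.4), take $\delta=1/H$ in (2.3). Take $R=H^{\min(2s,1)/(4+b)}$ if $b<\infty$, and $R=2B\log H$ if $b=\infty$. If $o_1,\ldots,o_H$ are the oscillations of $g$ on consecutive intervals, which may share endpoints, then $\sum o_h^2\le\|g\|_s^2H^{\max(1-2s,0)}$. Thus

$$E\|m(y)-g(y)\|^2+\frac1H\sum_ho_h^2\le C\Delta_H.\tag{3.7}$$

The left side of (2.4) is at most $2E\|m(y)-g(y)\|^2+2AH^{-1}\sum o_h^2$, and $A\ge1$. This completes the proof.

**Proof of Theorem 2.** Write $m_i=m(y_i)$ and $V_i=V(y_i)$. A bar denotes a slice mean, and $i\sim j$ means that $i\ne j$ lie in the same slice. Let $\mathcal Y$ be generated by the $y_i$ and the tie-breaking variables. Given $\mathcal Y$, the slices are fixed and the $e_i$ are independent and centered. For symmetric $A$ we have $\mathrm{tr}\,A\Lambda_n=T_1-T_2+T_3+T_4$, where

$$T_1=\frac1n\sum_ie_i^\top Ae_i,\qquad T_2=\frac1{n(c-1)}\sum_{i\sim j}e_i^\top Ae_j,$$

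$$T_3=\frac{2c}{n(c-1)}\sum_ie_i^\top A(m_i-\bar m_i),\qquad T_4=\frac c{n(c-1)}\sum_i(m_i-\bar m_i)^\top A(m_i-\bar m_i).$$

Applying (3.7) to the sample slices gives $E|T_4|\le C\|A\|\Delta_H$.

If $q\ge1$, $E\|\psi(y)\|^q<\infty$ and $H\to\infty$, then

$$\frac1n\sum_iE\|\psi(y_i)-\bar\psi_i\|^q\to0.\tag{3.8}$$

Indeed, the left side is $O(1/H)$ for a step function, step functions are dense in $L^q$, and slice averaging contracts the $\ell^q$ norm.

Conditioning on $\mathcal Y$ and using the Cauchy–Schwarz inequality, we get

$$nET_3^2\le C\|A\|^2\Big(\frac1n\sum_iE\|m_i-\bar m_i\|^4\Big)^{1/2}(E\|V(y)\|^2)^{1/2}.$$

This is bounded, and it tends to zero by (3.8) when $H\to\infty$. Next,

$$nE(T_2^2|\mathcal Y)=\frac2{n(c-1)^2}\sum_{i\sim j}\mathrm{tr}(AV_iAV_j)\tag{3.9}$$

has expectation at most $C\|A\|^2/(c-1)$. Since $T_1$ is a sample mean with expectation $\mathrm{tr}\,A\Lambda$, these bounds prove (2.5), and also the limit theorem when $c\to\infty$.

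Let $c$ be fixed. By (3.8) with $\psi=V$ and $q=2$, (3.9) converges in probability to the second term of (2.6). Write

$$\sqrt n(T_1-T_2-\mathrm{tr}\,A\Lambda)=\frac1{\sqrt n}\sum_i\mathrm{tr}\,A(V_i-\Lambda)+\frac1{\sqrt n}\sum_hW_h,$$

where, with sums restricted to slice $h$,

$$W_h=\sum_i(e_i^\top Ae_i-\mathrm{tr}\,AV_i)-\frac1{c-1}\sum_{i\sim j}e_i^\top Ae_j.$$

Given $\mathcal Y$, the $W_h$ are independent and centered, and their two parts are uncorrelated. The conditional variance of $n^{-1/2}\sum W_h$ therefore tends to $E\,\mathrm{Var}(e^\top Ae|y)$ plus the second term of (2.6).

We may take $b$ finite here. Then $\sum_hE|W_h|^{2+b/2}=O(n)$, so Lyapunov's condition holds conditionally, in probability. The first sum is $\mathcal Y$-measurable and asymptotically normal with variance $\mathrm{Var}(\mathrm{tr}\,AV(y))$. Conditional characteristic functions now give (2.6), and the Cramér–Wold device completes the proof.

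For Theorem 3 we need a quadrature rule whose terms stay in one definable family. Karpinski and Macintyre (1997) approximate volumes by definable functions using Vapnik–Chervonenkis theory. We need far fewer terms than sampling would give. We obtain them from the one-variable derivative bound that underlies the parametrization theorems of Yomdin (1987) and Pila and Wilkie (2006).

**Lemma.** *Let $h(\lambda,t)$, $0<t<1$, be definable with $|h|\le1$, and fix $r\ge2$. The following hold uniformly in $\lambda$ and $0<\delta\le1/2$.*

(a) *Outside boundedly many intervals of length at most $2\delta$, $h(\lambda,\cdot)$ is within $O(\delta)$ of a piecewise polynomial of degree less than $r$ with $O(\delta^{-2/r})$ pieces.*

(b) *There is a definable $h^*$ with $|h^*|\le1$, not depending on $\delta$, such that*

$$\int_0^1h(\lambda,t)\,dt=\sum_jc_jh^*(\lambda,u_j)+O(\delta).$$

*The sum has $O(\delta^{-2/r})$ terms, the $u_j$ and $c_j$ do not depend on $\lambda$, and $\sum|c_j|=O(1)$.*

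**Proof.** Take the break points $0=\alpha_0\le\cdots\le\alpha_N=1$ of (D2). For each nonempty gap put $h_i(u)=h(\lambda,\alpha_{i-1}+u(\alpha_i-\alpha_{i-1}))$.

On one side of $u$ there is an interval of length $\varrho=\min(u,1-u)$ on which $|h_i^{(r)}|\ge|h_i^{(r)}(u)|$. An $r$th difference of $h_i$ inside this interval, with step $\varrho/(r+1)$, is at most $2^r$ in absolute value. Hence $|h_i^{(r)}(u)|\le C\varrho^{-r}$.

Divide $[\delta,1/2]$ at the points $\delta(1+\delta^{1/r})^l$, and divide $[1/2,1-\delta]$ symmetrically. This gives $O(\delta^{-1/r}\log(1/\delta))$ intervals. On each of them, interpolation of $h_i$ at $r$ equally spaced nodes has error $O(\delta)$. This proves (a). Integrating the interpolants proves (b), with $h^*(\lambda,u)=\sum_i(\alpha_i-\alpha_{i-1})h_i(u)$.

**Proof of Theorem 3.** Let $\varphi$ be as in the proof of Theorem 1, and put

$$F(t)=P(y\le t),\qquad G(t)=E(\varphi;y\le t),\qquad \mu(\tau)=E(\varphi\,|\,y=F^{-1}(\tau)).$$

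Set $\mu=0$ outside $(0,1)$ and let $\Gamma(\tau)=\int_0^\tau\mu$. Then $\Gamma$ is 1-Lipschitz and $\Gamma(F(t))=G(t)$.

Fix $r\ge2$. We say *few* for $O(\delta^{-A/r})$ and *moderate* for $O(\delta^{-A})$. The exponent $A$ may change from line to line, but it depends only on $d$ and $B$. The implied constants may depend on $r$, but not on $R$ or $\delta$.

*Step 1: approximation of $F$ and $G$.* We make three changes, each of which alters $F$ and $G$ uniformly by $O(\delta)$. We discard the labels $k>L$, with $L$ as before. We replace $\rho_k$ by $\min(\rho_k,\delta^{-B})$. We replace $w_k$ by its Taylor polynomials of degree less than $r$ on cubes of side about $\delta^{1/r}$.

After this, $F$ and $G$ are sums of few integrals over $Q$. The integrands are of moderate size and lie in one definable family that has $t$ among its parameters. Apply part (b) of the Lemma to each of the $d$ variables in turn, with a fixed power of $\delta$ in place of $\delta$. At each stage, the remaining variables and the earlier nodes are parameters. It follows that $F$ and $G$ are uniformly within $O(\delta)$ of sums of few functions $h_j(t)$, all of moderate size and all from one definable family.

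*Step 2: approximation of $\Gamma$.* Apply (D2) to each $h_j$ and to each difference $|h_i'|-|h_j'|$. The line is divided into few points and open intervals. On each interval all $h_j$ are $C^1$, and some $h_i'$ has constant sign and is largest in absolute value throughout.

Either all $h_j$ are constant there, or $\sigma=h_i(t)$ is a strictly monotone coordinate with a range of moderate length. In that coordinate every $h_j$ is 1-Lipschitz and belongs to a fixed definable family. Apply part (a) of the Lemma to each $h_j$, after rescaling and with a power of $\delta$. On the exceptional intervals the Lipschitz bound permits approximation by constants. A common refinement gives few points and intervals $I$ on which

$$F(t)=P_1(\sigma)+O(\delta),\qquad G(t)=P_2(\sigma)+O(\delta),$$

where $P_1$ and $P_2$ are polynomials of degree less than $r$. Subdivide further so that $P_1$ is constant or strictly monotone.

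In the strictly monotone case, the Lipschitz property of $\Gamma$ gives $\Gamma=P_2\circ P_1^{-1}+O(\delta)$ on $P_1(\sigma(I))$. The functions $P_2\circ P_1^{-1}$ are thus bounded members of one semialgebraic family. Apply part (a) to them, again using constants on the exceptional intervals. This approximates $\Gamma$ on the union $\mathcal W$ of the few points and intervals $P_1(\sigma(I))$.

Every value of $F$ is within $C\delta$ of $\mathcal W$. So each component of $[0,1]\setminus\mathcal W$, shortened by $C\delta$ at both ends, contains no value of $F$. There $F^{-1}$ is constant and $\Gamma$ is linear. We conclude that $\Gamma$ is uniformly within $O(\delta)$, on $[0,1]$, of a piecewise polynomial of degree less than $r$ with few pieces.

*Step 3: differentiation.* Given $0<\eta<1$, choose $r$ with $A/r\le\eta/2$. Let $\Gamma_l$ be the approximation for $\delta=2^{-l}$. The difference $\Gamma_{l+1}-\Gamma_l$ has size $O(2^{-l})$ and has $O(2^{l\eta/2})$ pieces. Its total variation, including jumps, is therefore $O(2^{-l/2})$. Summing these differences gives

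$$\int_0^1|\mu-\Gamma_l'|\,d\tau=O(2^{-l/2}).$$

Take $2^l$ of order $n^2$ and put $\pi=\Gamma_l'$. On any piece where the average of $|\pi|$ exceeds 2, replace $\pi$ by zero. This does not increase the $L^1$ error, since $|\mu|\le1$. Equivalence of norms for polynomials now shows that $\pi$ has $O(n^\eta)$ pieces and satisfies

$$\sup|\pi|\le C,\qquad \int_0^1(\mu-\pi)^2\le C/n,\qquad |\pi'|\le C/|I|\ \text{ on each piece }I.\tag{3.10}$$

*Step 4: a comparison fit.* Take $R=\log^2n$, $x^*=x1\{\|x\|\le R\}$ and $m^*(y)=E(x^*|y)$. With probability tending to one, $x_i=x_i^*$ for all $i$. Also $E\|m(y)-m^*(y)\|^2$ is smaller than every power of $1/n$. It therefore suffices to treat $x^*$. Put $\theta_i^*=m^*(y_{(i)})$ and $e_i^*=x^*_{(i)}-\theta_i^*$.

By the randomized probability integral transform, $y_i=F^{-1}(\tau_i)$, where the $\tau_i$ are independent uniform variables that determine the ordering. Suppose that a piece $I$ with left endpoint $\tau_0$ contains $N$ of them. Given $N$, the $j$th smallest differs from $\tau_0+|I|j/(N+1)$ by at most $|I|/\sqrt N$ in root mean square.

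Assign to that observation the value $R\pi(\tau_0+|I|j/(N+1))$, which is a polynomial in its rank. Do this for each coordinate of $x^*$ and take the common refinement of the pieces. For large $n$ this gives a $\mathcal Y$-measurable candidate $\theta^0$ in (2.7), with $H_0=O(n^\eta)$ slices. By (3.10),

$$E\|\theta^0-\theta^*\|^2\le CR^2n^\eta,\tag{3.11}$$

where the norm is the Euclidean norm of the whole array.

*Step 5: the penalized fit.* The remaining argument is standard in model selection; see Birgé and Massart (2001). For every interval of ranks, choose an orthonormal basis of the polynomials of degree at most $\log n$ on that interval. Apply Hoeffding's inequality, given $\mathcal Y$, to all these basis vectors. With probability tending to one, for every partition into $H$ slices, the projection of $e^*$ on the corresponding space has squared norm at most $CH\log^6n$.

On this event, the common refinement of the two partitions gives

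$$\Big\|\sum_ie_i^*(\hat\theta_i-\theta_i^0)^\top\Big\|\le C(\hat H+H_0)^{1/2}(\log n)^3\,\|\hat\theta-\theta^0\|.\tag{3.12}$$

By the definition of $\hat\theta$,

$$\|\hat\theta-\theta^*\|^2+\hat H\log^7n\le\|\theta^0-\theta^*\|^2+H_0\log^7n+2\langle e^*,\hat\theta-\theta^0\rangle.$$

The last term is at most $\frac14\|\hat\theta-\theta^0\|^2+C(\hat H+H_0)\log^6n$. Hence, for large $n$,

$$\|\hat\theta-\theta^*\|^2+\hat H\log^7n\le3\|\theta^0-\theta^*\|^2+3H_0\log^7n=O_p(n^{2\eta}).$$

Since $\eta$ is arbitrary, this proves the assertions on $\hat H$ and $\hat\theta$.

Finally, expand $n\hat\Lambda-\sum e_i^*e_i^{*\top}$. Its quadratic term has just been bounded. Its cross terms consist of (3.12), of $\sum e_i^*(\theta_i^0-\theta_i^*)^\top$, and of their transposes. The latter sum is conditionally centered, with conditional second moment at most $CR^2\|\theta^0-\theta^*\|^2$. All these terms are $O_p(n^{2\eta})$, and (2.8) follows.

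**Proof of Theorem 4.** Rolin, Speissegger and Wilkie (2003) proved that, if $M_j/j!$ is log-convex and (2.9) holds, the restrictions of the functions of $\mathcal C(M)$ to compact boxes are definable in an o-minimal structure. Thus (i)–(iv) hold with $k\equiv1$, $\rho=w=1$, $s=1$ and $b=\infty$. This proves (a).

For (b) we hide dependence at a sequence of scales, following the scheme of Ritov and Bickel (1990). The link can be smooth because $\Lambda$ is unchanged when parts of the range of $y$ are compressed.

Since (2.9) fails, there are positive numbers $\ell_j\to\infty$ such that $a_j=\ell_jM_{j-1}/M_j$ sum to one. Let $S$ be the distribution function of $\sum a_jU_j$, where the $U_j$ are independent and uniform on $(0,1)$. This is a classical construction (Hörmander (1983), Section 1.3). We have $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $0<S<1$ in between.

Differentiating the first $j$ convolution factors gives $|S^{(j)}|\le2^jM_j/(\ell_1\cdots\ell_j)$. Hence $|S^{(j)}|\le C_TT^{-j}M_j$ for every $T$. The same bound holds for $S^2$, by Leibniz's rule and $M_iM_{j-i}\le M_j$.

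For $\sigma=\pm1$ put

$$g_\sigma(x_1,v)=S(v)+\sigma\sin(x_1)S(v)\{1-S(v)\}.$$

This lies in $(0,1)$ when $0<v<1$. Let $\mathcal K_\sigma$ be the law of $(x,g_\sigma(x_1,v))$, with $v$ uniform on $(0,1)$ and independent of $x$. Reflection of $x_1$ exchanges $\mathcal K_+$ and $\mathcal K_-$. So the law of $g_\sigma$ does not depend on $\sigma$, and $E(x_1|g_\sigma)=\sigma\mu_0(g_\sigma)$ for one function $\mu_0$. Both designs have $E(x_1\sin x_1)>0$. Therefore $E(x_1g_+)>0$, and $\kappa=E\mu_0^2(g_+)$ is positive.

Choose increasing $n_k$ with $r_{n_k}<\frac49\kappa2^{-k}$. Divide the block $(2^{-k},2^{1-k})$ into $N_k=kn_k^2$ equal cells. For cell $(k,j)$, let $v$ be the increasing affine function of $\varepsilon$ that maps the cell onto $(0,3)$. Given signs $\omega_k$ and $\sigma=\sigma_{kj}$, define

$$h_{kj}=g_\sigma(x_1,v)+g_{\omega_k\sigma}(x_1,2-v)-1+g_\sigma(x_1,v-2).$$

This function is 0 to the left of the cell and 1 to its right. On the three thirds of the cell it equals, in turn, the three functions $g$ displayed.

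There are constants $C_k$, not depending on the signs, such that $|\partial^\alpha h_{kj}|\le C_kM_{|\alpha|}$ for all $\alpha$. Therefore

$$f=\sum_{k\ge1}\frac{2^{-k}}{N_kC_k}\sum_{j=1}^{N_k}h_{kj}$$

satisfies the required derivative bounds.

Different cells produce disjoint ranges of $y$, and these ranges do not depend on the signs. Given the cell, $(x,y)$ has law $(2\mathcal K_\sigma+\mathcal K_{\omega_k\sigma})/3$, up to a fixed affine transformation of $y$. The other coordinates of $x$ are independent of $(x_1,y)$. Consequently

$$\lambda_{\min}(\Lambda)=\mathrm{Var}(x_1)-\frac\kappa9\sum_k2^{-k}(2+\omega_k)^2.\tag{3.13}$$

Changing $\omega_k$ changes (3.13) by $\frac89\kappa2^{-k}>2r_{n_k}$.

Now let all signs be independent and symmetric, and take $n=n_k$. Condition on the signs of all blocks except block $k$. The probability that two observations fall in the same cell of block $k$ is at most $n_k^2/N_k=1/k$. Given cell memberships with no such coincidence, averaging over the $\sigma_{kj}$ makes the observations in block $k$ independent, each with the transformed law $(\mathcal K_++\mathcal K_-)/2$. This law does not depend on $\omega_k$.

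The laws of the sample under $\omega_k=1$ and $\omega_k=-1$ are thus within $1/k$ in total variation. Averaged over all signs, the probability of an error greater than $r_{n_k}$ is therefore at least $(1-1/k)/2$. By Fatou's lemma for bounded functions, the average of the upper limit in (2.10) is at least $1/2$. Some choice of signs then satisfies (2.10), and the proof is complete.
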